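# The Exact Limit of Predicting Unseen Species When Small Counts Are Suppressed

Claude

*Autonomous unpublished manuscript*

## Abstract

Many frequency tables list a symbol only if it occurs at least $\nu$ times. Given such a table from a sample of size $n$, we ask how many unlisted symbols will occur at least $\mu$ times in a new sample of size $an$. We find the normalized minimax risk up to an additive $o(1)$, for every $a\ge1$, every $\mu=O(\nu)$, and every cutoff $\nu\to\infty$ of at most polylogarithmic growth. For $\mu=\nu$, the risk jumps from $0$ to its no-data value $1/4$ at an explicit horizon. If $\mu=o(\log n)$, this horizon is $(1+o(1))(\log n)/\mu$. Thus the scale that Hao and Li obtained for complete data is a sharp threshold for suppressed data, with constant exactly one. The result follows from a general law for additive properties. There is an explicit level $\lambda_*$ such that the table reveals the probabilities above $\lambda_*/n$, and reveals only the total mass of those below. This law also gives the exact asymptotic risk of estimating the support size and of restoring the suppressed singletons.

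## 1 Introduction

Let $X^n$ and $Y^m$ be independent i.i.d. samples from an unknown discrete distribution $p$, with $m=an$ and $a\ge1$. Write $N_x$ and $M_x$ for the counts of symbol $x$ in the two samples, and $\Phi_i$ for the number of symbols with $N_x=i$. The statistician knows $n$ but sees only the *table with cutoff $\nu$*, namely $(\Phi_i)_{i\ge\nu}$. The target is

$$U_{\mu,\nu}\triangleq\sum_x \mathbb 1_{N_x<\nu}\,\mathbb 1_{M_x\ge\mu}.$$

It lies between $0$ and $m_\mu\triangleq m/\mu$, so we study the minimax normalized mean-square error

$$\mathcal E^{\mu,\nu}_{n,a}\triangleq\inf_{\hat U}\sup_p\ \mathbb E\Big(\frac{\hat U-U_{\mu,\nu}}{m_\mu}\Big)^2,$$

where $\hat U$ ranges over functions of the table.

The case $\mu=\nu=1$ is the question that Corbet put to Fisher about Malayan butterflies [1, 2]. Orlitsky, Suresh and Wu [3] showed that it can be answered for $a$ up to order $\log n$. Hao and Li [4] treated $\nu=1$ and general $\mu$, since a species, word or user often matters only after several appearances. They proved an upper bound $n^{-c/a}$ for $a\lesssim(\log n)/\mu$, and a lower bound of the same form for $a\gtrsim(\log n)/\mu$. At $a\asymp(\log n)/\mu$ that lower bound is $e^{-\Theta(\mu)}$, so for growing $\mu$ it does not show that prediction fails there.

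A multiplicity requirement usually applies to the past as well as the future. The Google Books corpus omits $n$-grams seen fewer than 40 times [5], statistical agencies suppress small cells, and sequencing pipelines discard rare reads. For $\mu=\nu$, the question is then how many new entries the next table will have. The unsmoothed generalized Good–Toulmin estimator of [4] happens to use only $(\Phi_i)_{i\ge\mu}$. However, its variance explodes for $a>1$, and the smoothing that repairs it brings back the small counts. We determine what can be done without them.

### 1.1 New results

Logarithms are natural, and $L\triangleq\log n$. Let $\mathrm{poi}_i(\lambda)\triangleq e^{-\lambda}\lambda^i/i!$, $F_\mu\triangleq\sum_{i\ge\mu}\mathrm{poi}_i$, and $\varphi_\mu(y)\triangleq\mu F_\mu(y)/y$, extended continuously to $y=0$. Write $\operatorname{osc}_I f\triangleq\sup_If-\inf_If$.

For $\alpha,\ell>0$, define $\theta\in(0,\pi/2)$ and $\Lambda(\alpha,\ell)$ by

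$$\frac\alpha\ell=\frac{\theta+\sin\theta\cos\theta}{2\pi\cos^2\theta},\qquad \Lambda(\alpha,\ell)\triangleq\ell\Big(\frac{\theta}{\pi\cos\theta}\Big)^2. \tag{1}$$

The *visibility threshold* is $\lambda_*\triangleq\Lambda(\nu,L)$. Expanding (1) at the two ends gives

$$\lambda_*\sim\frac{\nu^2}{L}\quad(\nu\ll L),\qquad\qquad \nu-\lambda_*\sim\frac2\pi\sqrt{\nu L}\quad(\nu\gg L).$$

Except in Theorem 3, we fix an arbitrary constant $A\ge1$ and let $n\to\infty$ with

$$\nu\to\infty,\qquad \nu\le L^A,\qquad D\triangleq\min\{\nu,L\}.$$

**Theorem 1.** *Uniformly over $1\le\mu\le A\nu$ and $a\ge1$,*

$$\mathcal E^{\mu,\nu}_{n,a}=\tfrac14\big(\operatorname{osc}_{[0,a\lambda_*]}\varphi_\mu\big)^2+o(1).$$

*If $\mu\to\infty$, this equals $\frac14\Pr(\mathrm{Poi}(a\lambda_*)\ge\mu)^2+o(1)$.*

For $\mu=\nu$, the risk therefore rises from $0$ to $1/4$ in a window of relative width $\mu^{-1/2}$ around $a_*\triangleq\mu/\lambda_*$. Beyond the window, no estimator asymptotically improves on the constant $m_\mu/2$.

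| Cutoff $\mu=\nu$ | Horizon $a_*$ |
|---|---|
| $1\ll\mu\ll\log n$ | $(1+o(1))(\log n)/\mu$ |
| $\mu\asymp\log n$ | $\pi(\theta+\sin\theta\cos\theta)/(2\theta^2)$ |
| $\mu\gg\log n$ | $1+(2/\pi+o(1))\sqrt{(\log n)/\mu}$ |

For $\mu=1$, the risk is $\frac14\big(1-(1-e^{-y})/y\big)^2+o(1)$ with $y=a\lambda_*$. Suppression thus shrinks the range of Fisher's problem to $a=o((\log n)/\nu^2)$.

The same threshold governs other properties. Let $T_f(p)\triangleq\sum_xp_xf(np_x)$. Call $f:[0,\infty)\to[-1,1]$ *admissible* if

$$\lambda|f(\lambda)|\le AL^A,\qquad |f(\lambda)-f(\lambda')|\le A\sqrt{L/D}\,\big|\sqrt\lambda-\sqrt{\lambda'}\big|.$$

**Theorem 2.** *Uniformly over admissible $f\ge0$, with the infimum over functions of the table,*

$$\inf_{\hat T}\sup_p\mathbb E\big(\hat T-T_f(p)\big)^2=\tfrac14\big(\operatorname{osc}_{[0,\lambda_*]}f\big)^2+o(1).$$

*An affine function of the table attains this risk.*

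The obstacle below $\lambda_*$ is not a shortage of entries. When $\nu\ll L$, the uniform distribution with $np_x=\lambda_*/2$ puts $n^{1-o(1)}$ symbols in the table. Yet a perturbation of vanishing mass can disguise all of them.

**Corollary 1.** *(i) Suppose $n/(k\lambda_*)\to z\in(0,\infty)$. Over distributions whose nonzero probabilities are at least $1/k$, the minimax MSE for estimating $|\mathrm{supp}\,p|/k$ from the table tends to $\frac14(1-z)_+^2$.*

*(ii) The minimax MSE for estimating $\Phi_1/n$ from the table is $\frac14(1-e^{-\lambda_*})^2+o(1)$. It vanishes if and only if $\nu=o(\sqrt{\log n})$.*

In the first regime of the table above, a closed-form estimator reaches the horizon. Let $S_\mu\triangleq\sum_x\mathbb 1_{M_x\ge\mu}$ be the length of the future table, and note that $0\le S_\mu-U_{\mu,\mu}\le m_\mu/a$. With $\mathcal L^{(k)}_j$ the Laguerre polynomials, put

$$\hat S\triangleq\sum_{i\ge\mu}b_i\Phi_i,\qquad b_i\triangleq\frac{\mu\cdot i!}{(i+\mu)!}\int_0^r s^{\mu-1}\mathcal L^{(2\mu)}_{i-\mu}(s)\Pr(\mathrm{Poi}(s/a)\le\mu)\,ds .$$

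**Theorem 3.** *There is an absolute constant $C$ such that for all $n,\mu,a,r\ge1$ and all $p$,*

$$\mathbb E\Big(\frac{\hat S-S_\mu}{m_\mu}\Big)^2\le C\mu^2\Pr(\mathrm{Poi}(r/a)\le\mu)^2+C\mu^4\,\frac{e^r+L^2}{n}.$$

Take $r=L-5\log L$. The bound then vanishes if $\mu\to\infty$ and $a\mu\le(1-\varepsilon)L$. It also vanishes if $\mu$ is fixed and $a=o(L)$.

### 1.2 Related Work

**Unseen species problem** With complete counts, Polyanskiy and Wu [6] found the minimax exponent for $\mu=1$ and fixed $a$, and Eriksson [7] improved the logarithmic factors in the upper bound. Deng et al. [8] extrapolated $\mathbb E S_\mu$ by rational approximation. These methods, like those of [3, 4], use the smallest counts. Willis [9] and Chiu and Chao [10] proposed richness estimators that do without the singleton count. We know of no earlier minimax analysis for tables with a cutoff.

**Functional estimation** Approximation and its dual, moment matching, underlie the optimal estimators of symmetric properties [11, 12]. Our use of duality together with complex analysis follows [6]. The Bessel identity in Section 3, and the idea of truncating it, come from [13, 4].

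The threshold is an analogue of Lorentz's theorem on incomplete polynomials: those of the form $\sum_{\vartheta N\le j\le N}c_jx^j$ that are uniformly bounded on $[0,1]$ tend to zero on $[0,\vartheta^2)$. See [14] for this theorem and its treatment by potential theory. Here the degree constraint is replaced by a statistical constraint on the coefficients. This leads to a free-boundary problem, whose solution gives (1). We pass from that solution to an estimator by Hörmander's $\bar\partial$ method [15].

**Outline** Section 2 reduces estimation to approximation, and Section 3 proves Theorem 3. Section 4 introduces the potential behind $\lambda_*$, and Section 5 proves the upper bound in Theorem 2. The supplementary material constructs the potential, proves the lower bound, and deduces Theorem 1 and Corollary 1. Constants $c,C>0$ may depend on $A$, and in asymptotic statements $n$ is sufficiently large.

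## 2 MSE Decomposition and Poisson Approximation

We use two standard facts. Steele's inequality [16] implies that a function of $N$ independent variables has variance at most $NB^2/2$ if replacing one variable changes it by at most $B$. Also, $\mathrm{bin}(N,q)$ and $\mathrm{Poi}(Nq)$ are within total variation distance $q$ [17].

**Lemma 1.** *If $|b_i|\le B$ for all $i\ge1$, then $\sum_ib_i\Phi_i$ has variance at most $8nB^2$, and its mean is within $2B$ of $\sum_x\sum_{i\ge1}b_i\,\mathrm{poi}_i(np_x)$.*

*Proof.* Replacing one observation alters two counts, and so changes the sum by at most $4B$. Poisson approximation changes the mean contribution of $x$ by at most $2Bp_x$. $\square$

**The target** Replacing one observation changes $U_{\mu,\nu}$ by at most 1. Hence its variance is at most $m$, and Poisson approximation changes its mean by at most 2. This gives

$$\mathbb E\big(U_{\mu,\nu}/m_\mu-T_f(p)\big)^2\le5\mu^2/n\qquad\text{for } f(\lambda)=(1-F_\nu(\lambda))\,\varphi_\mu(a\lambda). \tag{2}$$

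The same bound holds for $S_\mu$ with $f(\lambda)=\varphi_\mu(a\lambda)$.

**Smoothness** If $q=\sum_ic_i\,\mathrm{poi}_i$ with $c_i\in[0,1]$, then $|q'(\lambda)|\le\mathbb E|\mathrm{Poi}(\lambda)-\lambda|/\lambda\le\lambda^{-1/2}$. Therefore

$$0\le q\le 1,\qquad |q(\lambda)-q(\lambda')|\le2\big|\sqrt\lambda-\sqrt{\lambda'}\big|. \tag{3}$$

This applies to $F_\nu$ and to $\varphi_\mu=\sum_{i\ge\mu-1}\frac{\mu}{i+1}\mathrm{poi}_i$.

## 3 Bessel Functions and an Explicit Estimator

Hao and Li expand $F_\mu$ using Bessel functions of orders $0,2,\dots,2\mu-2$. We use the single order $2\mu$, because $J_{2\mu}(2\sqrt{s\lambda})$ vanishes to order $\mu$ at $\lambda=0$.

*Proof of Theorem 3.* Applying $J_k(z)=\frac z{2k}(J_{k-1}(z)+J_{k+1}(z))$ twice, together with $|J_k|\le1$, gives

$$|J_{2\mu}(2\sqrt y)|\le 4y/(4\mu^2-1)\le2y/\mu^2 .$$

By [4, Lemma 4], $\mathrm{poi}_\mu(y)=\int_0^\infty\mathrm{poi}_\mu(s)J_{2\mu}(2\sqrt{sy})\,ds$. Insert this into $F_\mu(a\lambda)=\mu\int_0^a\mathrm{poi}_\mu(t\lambda)\,dt/t$ and use Fubini's theorem:

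$$F_\mu(a\lambda)=\mu\int_0^\infty J_{2\mu}(2\sqrt{s\lambda})\Pr(\mathrm{Poi}(s/a)\le\mu)\,\frac{ds}s. \tag{4}$$

Since $\int_y^\infty\mathrm{poi}_j=\Pr(\mathrm{Poi}(y)\le j)$, the part of (4) with $s>r$ has modulus at most

$$\frac{2\lambda}{\mu}\int_r^\infty\Pr(\mathrm{Poi}(s/a)\le\mu)\,ds\le4a\lambda\Pr(\mathrm{Poi}(r/a)\le\mu). \tag{5}$$

The Laguerre generating function [18, (5.1.16)] reads

$$J_{2\mu}(2\sqrt{s\lambda})=\sum_{i\ge\mu}\beta_i(s)\,\mathrm{poi}_i(\lambda),\qquad\beta_i(s)\triangleq\frac{i!}{(i+\mu)!}s^\mu\mathcal L^{(2\mu)}_{i-\mu}(s).$$

For integers $j,k\ge0$ and $s>0$, the quantity $e^{-s/2}|\mathcal L^{(k)}_j(s)|$ is at most $\binom{j+k}j$ [19, 22.14.13]. It is also at most $s^{-k/2}\sqrt{(j+k)!/j!}$ [20]. As $i!^2\le(i-\mu)!(i+\mu)!$, these bounds give $|\beta_i(s)|\le e^{s/2}\min\{1,is\}$. Hence the part of (4) with $s\le r$ equals $\sum_{i\ge\mu}b_i\,\mathrm{poi}_i(\lambda)$, and

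$$|b_i|\le B_i\triangleq2\mu(e^{r/2}+1+\log i).$$

Apply Lemma 1 to the coefficients $b_i\mathbb 1_{\mu\le i\le n}$. Because $B_i/i$ decreases, the omitted terms satisfy $\sum_x\sum_{i>n}B_i\,\mathrm{poi}_i(np_x)\le B_n$. So $\mathrm{Var}(\hat S)\le8nB_n^2$, and by (5),

$$\Big|\mathbb E\hat S-\sum_xF_\mu(anp_x)\Big|\le3B_n+4an\Pr(\mathrm{Poi}(r/a)\le\mu).$$

Normalize by $m_\mu$ and use (2) for $S_\mu$. $\square$

## 4 An Obstacle Problem and the Visibility Threshold

A linear statistic of the table estimates $T_g$ for a function $g=\sum_{j\ge\nu-1}s_j\,\mathrm{poi}_j$. Its variance is small when the coefficients are somewhat below $\sqrt n=e^{L/2}$. Put $\lambda=w^2$, and in analytic arguments write $w=x+\mathrm iy$. If $|s_j|\le e^{\ell/2}$, then

$$|g(w^2)|\le e^{\ell/2+|w|^2-\operatorname{Re}w^2}=e^{\ell/2+2y^2}. \tag{6}$$

So $\log|g(w^2)|$ is a subharmonic function that lies below a parabolic obstacle and has a logarithmic pole at $0$. The next lemma supplies the extremal function of this kind that is nonpositive on the real line.

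**Lemma 2.** *Let $\alpha,\ell>0$, $w_*=\sqrt{\Lambda(\alpha,\ell)}$ and $D_0=\min\{\alpha,\ell\}$. There are a subharmonic function $u$ on $\mathbb C$, continuous off $0$, and a domain $\Omega\supset(-w_*,w_*)$ contained in a horizontal strip, with the following properties.*

*(a) The function $u-2\alpha\log|w|$ is harmonic in $\Omega$, and $u$ is bounded below away from $0$. At each finite boundary point of $\Omega$, either $u=\ell/2+2y^2$, or $y=0$, $|x|\ge w_*$ and $u=0$.*

*(b) We have $u\le\ell/2+2y^2$ everywhere, and $u\le2\sqrt\ell\,|y|$ for $|y|\le\sqrt\ell/2$.*

*(c) For an absolute constant $c>0$ and all $0<\tau\le cD_0$,*

$$u(x)\le-c\,\tau^{3/2}D_0^{-1/2}\ \text{ if }|x|\le w_*-\tfrac\tau{\sqrt\ell},\qquad u(x+\mathrm iy)\ge c\sqrt{\ell\tau/D_0}\,|y|\ \text{ if }|x|\ge w_*+\tfrac\tau{\sqrt\ell}.$$

We apply it with parameters slightly different from $(\nu,L)$.

**Lemma 3.** *We have $\lambda_*\le\nu$ and $\lambda_*\asymp\nu D/L$. If $|\alpha-\nu|\le2$ and $|\ell-L|\le\log^2L$, then $\sqrt L\,|w_*-\sqrt{\lambda_*}|=O(\log^2D)$.*

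Set

$$d\triangleq\frac{D^{2/5}}{\sqrt L},\qquad\lambda_-\triangleq(\sqrt{\lambda_*}-2d)^2,\qquad\lambda_+\triangleq(\sqrt{\lambda_*}+4d)^2,\qquad\ell_\pm\triangleq L\pm\log^2L.$$

Then $d\to0$, $d=o(\sqrt{\lambda_*})$ and $\sqrt{L\lambda_*}=O(\nu)$. An admissible function varies by $O(D^{-1/10})$ on $[\lambda_-,\lambda_+]$. For parameters as in Lemma 3, we have $w_*=\sqrt{\lambda_*}+o(d)$, and Lemma 2(c) gives

$$u(x)\le-cD^{1/10}\ \text{ if }|x|\le w_*-d,\qquad u(x+\mathrm iy)\ge cD^{1/10}\frac{|y|}d\ \text{ if }|x|\ge w_*+d. \tag{7}$$

Since $\nu\le D^A$, the quantity $e^{-cD^{1/10}}$ is eventually smaller than any fixed power of $1/\nu$.

**Lemma 4.** *Let $g=\sum_{j\ge\nu-1}s_j\,\mathrm{poi}_j$ with $|s_j|\le e^{\ell_+/2}$. If $|g|\le1$ on $[\lambda_-,\infty)$, then $|g|\le\nu^{-10}$ on $[0,\lambda_-]$.*

*Proof.* Take $\alpha=\nu-1$ and $\ell=\ell_+$, so that $\sqrt{\lambda_-}\le w_*-d$. The function $g(w^2)/w^{2\alpha}$ is entire, so $\log|g(w^2)|-u(w)$ is subharmonic in $\Omega$. By (6) and Lemma 2(a), it is bounded above, and it is nonpositive at every finite boundary point. The extended maximum principle, which allows an exception at $\infty$, shows that it is nonpositive in $\Omega$. Now use (7). $\square$

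Taking $s_j=1$ and applying (3), we get

$$F_\nu\le F_{\nu-1}=o(1)\quad\text{uniformly on }[0,\lambda_+]. \tag{8}$$

## 5 Estimator Construction and Bias Analysis

The converse of Lemma 4 is that every admissible function supported above the threshold can be approximated.

**Lemma 5.** *Let $f$ be admissible and vanish on $[0,\lambda_+]$. There are real numbers $(b_j)_{j\ge\nu}$ such that, uniformly in $f$,*

$$\sup_j|b_j|=o(\sqrt n),\qquad\sup_{\lambda>0}\Big|\frac1\lambda\sum_{j\ge\nu}b_j\,\mathrm{poi}_j(\lambda)-f(\lambda)\Big|=o(1).$$

We use Hörmander's theorem [15, Theorem 4.4.2] in rescaled form. If $\phi\not\equiv-\infty$ is subharmonic on $\mathbb C$, $t>0$, and $g$ is smooth with $\int|g|^2e^{-\phi}<\infty$, then $\bar\partial v=g$ has a smooth solution with

$$\int_{\mathbb C}|v|^2e^{-\phi}(1+t^2|w|^2)^{-2}\le t^{-2}\int_{\mathbb C}|g|^2e^{-\phi}. \tag{9}$$

*Proof of Lemma 5.* Take $\alpha=\nu+2$ and $\ell=\ell_-$. Put $t=\sqrt\ell$, $\kappa=1/(\nu+2)$ and $u_1=(1-\kappa)u$. Near $0$ we have $u_1=2(\nu+1)\log|w|+O(1)$. By (7), there is an integer $P\asymp D^{1/10}$ such that

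$$u_1\ge\gamma|y|\quad\text{for }|x|\ge w_*+d,\qquad\text{where }\gamma\triangleq8P/d.$$

Note that $1\le t/\gamma\le\nu$ and $td\ge1$.

**Smoothing** Let $K(w)=c_K\big(\frac{\sin(2w/d)}{2w/d}\big)^{2P}$, normalized so that $\int_{\mathbb R}K=1$. Then $c_K\le C\sqrt P/d$ and

$$|K(w)|\le c_K\,e^{\gamma|y|/2}\min\{1,d/(2|w|)\}^{2P}.$$

The function $\psi(x)=f(x^2)$ vanishes for $|x|\le w_*+3d$. Define the entire function $\Psi(w)=\int\psi(s)K(w-s)\,ds$. The Lipschitz bound, the decay and the support of $\psi$ give, respectively,

$$\sup_{\mathbb R}|\Psi-\psi|\le CD^{-1/10},\qquad|w^2\Psi(w)|\le L^Ce^{\gamma|y|/2}, \tag{10}$$

$$|\Psi(w)|\le C4^{-P}e^{\gamma|y|/2}\quad\text{for }|x|\le w_*+2d. \tag{11}$$

**Creating a zero at the origin** Choose a smooth $\chi(x)\in[0,1]$ that equals $0$ for $|x|\le w_*+d$, equals $1$ for $|x|\ge w_*+2d$, and has $|\chi'|\le2/d$. Let $g=(tw)^4\Psi\,\bar\partial\chi$. It is supported on two vertical strips of width $d$, where $t|w|\le C\nu(1+\gamma|y|)$. By (11),

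$$|g|e^{-u_1}\le\epsilon\,d^{-1}e^{-\gamma|y|/4},\qquad\epsilon\triangleq C\nu^44^{-P}.$$

Hence $\int|g|^2e^{-2u_1}\le8\epsilon^2/(\gamma d)\le\epsilon^2$. Let $v$ be given by (9) with $\phi=2u_1$.

The function $v$ is holomorphic for $|x|<w_*+d$. Since $|v|^2|w|^{-4(\nu+1)}$ is integrable near $0$, it vanishes there to order at least $2\nu+2$. Therefore

$$G\triangleq\chi\Psi-\frac{v}{(tw)^4}$$

is entire and vanishes to order at least $2\nu-2$ at $0$.

**Size of the correction** Let $B$ be the disc with center $w$ and radius $\rho=1/(\nu t)$. Averaging the Cauchy–Pompeiu formula over radii gives $|v(w)|\le\rho^{-1}\|v\|_{L^2(B)}+2\rho\sup_B|g|$. Thus

$$|v(w)|\le C\nu\epsilon\,(1+t^2|w|^2)\sup_Be^{u_1}. \tag{12}$$

If $|y|\le1/t$, then $\sup_Bu_1\le4$ by Lemma 2(b). So $|v/(tw)^4|\le C\nu\epsilon$ on the circle $|w|=1/t$ and on the real line outside it. By the maximum modulus principle, the same bound holds inside the circle. As $\nu\epsilon\to0$ and $\chi\psi=\psi$, (10) yields

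$$\sup_{\mathbb R}|G-\psi|=o(1). \tag{13}$$

For every $w$, Lemma 2(b) and the inequality $4\rho|y|\le\kappa y^2+4\rho^2/\kappa$ give $\sup_Bu_1\le\ell/2+(2-\kappa)y^2+1$. Also $\gamma|y|/2\le\ell/2+y^2$. By (10) and (12),

$$|w^2G(w)|\le L^Ce^{\ell/2+(2-\kappa)y^2}\qquad\text{for }|w|\ge1. \tag{14}$$

**Coefficients** Replace $G$ by the average of $G(\pm w)$ and $\overline{G(\pm\bar w)}$. This preserves (13), (14) and the zero at the origin, and makes $G$ even and real on $\mathbb R$. We can then define real numbers $b_j$ by

$$\lambda e^\lambda G(\sqrt\lambda)=\sum_{j\ge\nu}b_j\frac{\lambda^j}{j!}.$$

The approximation claim is (13). On the circle $\lambda=je^{\mathrm i\beta}$, we have $y^2=j\sin^2(\beta/2)$ and $\operatorname{Re}\lambda+2y^2=j$. Cauchy's formula, (14) and Stirling's bound give

$$|b_j|\le L^Ce^{\ell/2}\,\frac{j!\,e^j}{j^j}\cdot\frac1{2\pi}\int_0^{2\pi}e^{-\kappa j\sin^2(\beta/2)}d\beta\le\frac{CL^Ce^{\ell/2}}{\sqrt\kappa}.$$

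This is $o(\sqrt n)$, because $\ell=L-\log^2L$ and $\nu\le L^A$. $\square$

*Proof of the upper bound in Theorem 2.* Let $\omega$ and $c_f$ be the length and midpoint of the interval $f([0,\lambda_*])$. Put $q=1-F_{\nu-1}$, so that $\lambda q(\lambda)=\sum_{i<\nu}i\,\mathrm{poi}_i(\lambda)\le\nu$. Let $f_1=f-c_fq$. By (8),

$$\omega'\triangleq\max_{[0,\lambda_+]}|f_1|=\omega/2+o(1).$$

The function $f_2=\operatorname{sign}(f_1)(|f_1|-\omega')_+$ vanishes on $[0,\lambda_+]$ and satisfies $|f_1-f_2|\le\omega'$. By (3), it is admissible with $A+2$ in place of $A$. Take $(b_i)$ from Lemma 5 for $f_2$, and set

$$\hat T\triangleq\frac{c_f}n\Big(n-\sum_{i\ge\nu}i\Phi_i\Big)+\frac1n\sum_{i\ge\nu}b_i\Phi_i .$$

The term in parentheses equals $\sum_{i<\nu}i\Phi_i$, so Lemma 1 applies to $n\hat T$ with $B=o(\sqrt n)$. It follows that $\mathrm{Var}(\hat T)=o(1)$ and $\mathbb E\hat T=T_{c_fq+f_2}(p)+o(1)$. Since $\sum_xp_x=1$, the absolute bias is at most $\omega/2+o(1)$. $\square$

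## Broader Impact

These results describe what a published table retains about its suppressed part. They concern aggregate properties in the worst case, and are not a privacy guarantee for individuals. Theorems 1 and 2 are asymptotic, and our bounds on their error terms decay slowly. For a bounded cutoff we prove only the upper bound of Theorem 3.

## References

[1] R. A. Fisher, A. S. Corbet, C. B. Williams. The relation between the number of species and the number of individuals in a random sample of an animal population. *J. Anim. Ecol.*, 1943.

[2] I. J. Good, G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.

[3] A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

[4] Y. Hao, P. Li. Optimal prediction of the number of unseen species with multiplicity. *NeurIPS*, 2020.

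[5] J.-B. Michel et al. Quantitative analysis of culture using millions of digitized books. *Science*, 2011.

[6] Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[7] E. Eriksson. The unseen species problem revisited. arXiv:2602.08769.

[8] C. Deng, T. Daley, P. Calabrese, J. Ren, A. D. Smith. Estimating the number of species to attain sufficient representation in a random sample. arXiv:1607.02804.

[9] A. Willis. Species richness estimation with high diversity but spurious singletons. arXiv:1604.02598.

[10] C.-H. Chiu, A. Chao. Estimating and comparing microbial diversity in the presence of sequencing errors. *PeerJ*, 2016.

[11] G. Valiant, P. Valiant. The power of linear estimators. *FOCS*, 2011.

[12] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

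[13] Y. Hao, A. Orlitsky, A. T. Suresh, Y. Wu. Data amplification: a unified and competitive approach to property estimation. *NeurIPS*, 2018.

[14] E. B. Saff, V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[15] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[16] J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.*, 1986.

[17] A. D. Barbour, P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 1984.

[18] G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.

[19] M. Abramowitz, I. A. Stegun. *Handbook of Mathematical Functions*. 1964.

[20] T. Koornwinder. The addition formula for Laguerre polynomials. *SIAM J. Math. Anal.*, 1977.

[21] P. Diaconis, D. Freedman. Finite exchangeable sequences. *Ann. Probab.*, 1980.

# Supplementary Material

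## A Proof of Lemma 2

**A conformal map** With $\theta$ as in (1), put $t_0=\sqrt\ell$, $t_1=t_0/\cos\theta$ and $s_0=t_1\sin\theta$. Consider the Cauchy transform of a truncated semicircle,

$$W(\xi)\triangleq\int_{-s_0}^{s_0}\frac{\varrho(s)}{\xi-s}\,ds,\qquad\varrho(s)\triangleq\frac{\sqrt{t_1^2-s^2}}{2\pi}.$$

The substitution $s=t_1\sin\beta$ gives

$$\int_{-s_0}^{s_0}\varrho=\alpha,\qquad W(t_1)=\frac{t_1\theta}\pi=w_*,\qquad-W'(t_1)=\frac{2\tan\theta-\theta}\pi. \tag{15}$$

Let $h(\xi)=\sqrt{\xi^2-t_1^2}$, with the branch on $\mathbb C\setminus[-t_1,t_1]$ that is asymptotic to $\xi$. The full semicircle has Cauchy transform $(\xi-h)/2$, so

$$W+\frac h2=Z,\qquad Z(\xi)\triangleq\frac\xi2+\int_{s_0<|s|<t_1}\frac{\varrho(s)}{s-\xi}\,ds. \tag{16}$$

We work in the lower half-plane, where $0<\operatorname{Im}W<t_1/2$, $\operatorname{Im}h<0$ and $\operatorname{Im}Z<0$. The boundary values of $W$ are as follows.

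- On $(s_0,\infty)$, it decreases from $+\infty$ to $0$. On $(-\infty,-s_0)$, it decreases from $0$ to $-\infty$.
- On $(-s_0,s_0)$, it equals $Z(\xi)+\frac{\mathrm i}2\sqrt{t_1^2-\xi^2}$, and $Z$ increases from $-\infty$ to $+\infty$ with $Z'>0$. The image is the graph of a smooth even function $Y(x)>t_0/2$, with $Y(x)\to t_0/2$ as $|x|\to\infty$.
- As $\xi\to\pm s_0$, we have $\operatorname{Re}W\to\pm\infty$.

So $\tanh(\pi W/(2t_1))$ is continuous on the closed half-plane, including $\infty$, and is injective on its boundary. By the argument principle, $W$ maps the half-plane conformally onto $\Omega_+=\{0<y<Y(x)\}$. It extends to a homeomorphism of the closures, with $\pm s_0$ corresponding to the two ends.

**The potential** Define a harmonic function $u$ on $\Omega_+$ by

$$u_x-\mathrm iu_y=2h(W^{-1}(w)),\qquad u(w_*)=0.$$

By symmetry, $u$ is even in $x$. Its gradient is continuous up to the boundary, except at $0$. The boundary has three parts.

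- For $y=0$ and $0<x<w_*$, we have $\xi>t_1$. So $u_y=0$ and $u_x>0$.
- For $y=0$ and $x\ge w_*$, we have $s_0<\xi\le t_1$. So $u=0$ and $u_y\ge0$.
- On the graph of $Y$, we have $u_x=0$ and $u_y=4y$. So $u-2y^2$ is constant there and has zero gradient.

As $x\to\infty$, we have $\xi\to s_0$, so $u_y\to2t_0$ uniformly and $u(x+\mathrm iY(x))\to t_0^2$. The constant is therefore $t_0^2-t_0^2/2=\ell/2$.

Set $u=\ell/2+2y^2$ above the graph, and extend $u$ evenly in $y$. Let

$$\Omega\triangleq\{|y|<Y(x)\}\setminus\{y=0,\ |x|\ge w_*\}.$$

Near $\xi=\infty$ we have $W=\alpha/\xi+O(\xi^{-3})$, so $h(W^{-1}(w))-\alpha/w$ is holomorphic near $0$. Together with Schwarz reflection, this shows that $u-2\alpha\log|w|$ is harmonic in $\Omega$.

The function $u$ is $C^1$ across the two graphs and has Laplacian 4 beyond them. Across the two rays, $u_y$ jumps upward. Hence $u$ is subharmonic. Since $u_y>0$ for $y>0$, we have $u\ge0$ outside a compact set. This proves (a).

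**Upper bounds** By (16), $u_y-4y=-4\operatorname{Im}Z>0$ in $\Omega_+$. So $u-2y^2$ increases to $\ell/2$ along vertical segments, which gives the first claim in (b). On the strip $0\le y\le t_0/2$, the subharmonic function $u-2t_0y$ is bounded above and nonpositive on both edges. The maximum principle gives the second claim.

**Behavior near $w_*$** From (1), $\alpha/\ell\asymp\theta/\cos^2\theta$, and so

$$\ell\sin\theta\asymp D_0. \tag{17}$$

Put $\delta=t_1-s_0\asymp\ell/t_1$. For real $\xi$ with $|\xi-t_1|\le\delta/2$, we have $\xi-s\asymp t_1-s$ for all $|s|\le s_0$. Hence $-W'(\xi)\asymp\tan\theta$, by (15). For $\xi=t_1\pm\zeta\delta$ with $0<\zeta\le1/2$, it follows that

$$t_0|W(\xi)-w_*|\asymp\zeta\ell\sin\theta\asymp\zeta D_0,\qquad|h(\xi)|^2\asymp\zeta\ell.$$

So for $\tau\le cD_0$, we have $|h|\asymp\sqrt{\ell\tau/D_0}$ at the preimages of $w_*\pm\tau/t_0$. Integrating $u_x=2h$, and using that $u$ increases on $(0,w_*)$, proves the first claim in (c).

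For the second claim, choose $\xi_1\in(s_0,t_1)$ with $W(\xi_1)=w_*+\tau/t_0$. If $|\operatorname{Re}\xi|>\xi_1$, the definition of $W$ gives $|W(\xi)|<W(\xi_1)$. Thus every point of $\Omega_+$ with $|x|\ge W(\xi_1)$ has $|\operatorname{Re}\xi|\le\xi_1$, and there

$$(\operatorname{Im}h)^2\ge-\operatorname{Re}(h^2)\ge t_1^2-\xi_1^2=|h(\xi_1)|^2.$$

So $u_y\ge2|h(\xi_1)|$ at these points. Above the graph, $u_y=4y\ge2t_0\ge2|h(\xi_1)|$ as well. Integrating in $y$ from $u(x)=0$ completes the proof. $\square$

## B Proof of Lemma 3

By (1), $\Lambda/\alpha=2\theta^2/\big(\pi(\theta+\sin\theta\cos\theta)\big)$, which lies between $\theta/\pi$ and $2\theta/\pi$. With (17), this gives the first two claims. Implicit differentiation of (1) gives

$$\sqrt\ell\,\frac{\partial w_*}{\partial\alpha}=\cos\theta,\qquad\sqrt\ell\,\frac{\partial w_*}{\partial\ell}=-\frac{\sin\theta}{2\pi}.$$

Using (17) again, $\sqrt L\,|w_*-\sqrt{\lambda_*}|\le C+C(D/L)\log^2L$. This is $O(\log^2D)$, since $(\log^2s)/s$ eventually decreases and $D\le L$. $\square$

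## C Lower Bounds

### C.1 Two Indistinguishable Priors

**Lemma 6.** *For any $\lambda_0,\lambda_1\in(0,\lambda_-]$, there are priors $\Pi_0,\Pi_1$ on finitely supported distributions with the following properties, uniformly in $\lambda_0,\lambda_1$.*

*(i) The two induced laws of the table are within total variation distance $o(1)$.*

*(ii) With $\Pi_\sigma$-probability $1-o(1)$, the least nonzero probability of $p$ is $\lambda_\sigma(1+O(\nu^{-2}))/n$, and the symbols with that probability have total mass $1-o(1)$.*

*Proof.* Let $\eta=\nu^{-10}$. For a measure $\Delta$, write $\Delta[g]=\int g\,d\Delta$.

**Duality** Consider the pairs $(g,s)$, where $s=(s_j)_{j\ge\nu-1}$ is finitely supported and $g=\sum_js_j\,\mathrm{poi}_j$. They form a subspace of $C_0[\lambda_-,\infty)\oplus c_0$, which we give the norm $\max\{\|g\|_\infty,e^{-\ell_+/2}\|s\|_\infty\}$. By Lemma 4, the functional $(g,s)\mapsto g(\lambda_\sigma)$ has norm at most $\eta$. The Hahn–Banach and Riesz theorems give a signed measure $\Delta_\sigma$ on $[\lambda_-,\infty)$ with

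$$\|\Delta_\sigma\|\le\eta,\qquad\sum_{j\ge\nu-1}\big|\mathrm{poi}_j(\lambda_\sigma)-\Delta_\sigma[\mathrm{poi}_j]\big|\le\eta e^{-\ell_+/2}.$$

Define

$$\rho_\sigma=\frac{\delta_{\lambda_\sigma}-\Delta_\sigma}{1-\Delta_\sigma[1]},\qquad\beta=2|\Delta_0|+2|\Delta_1|+\frac\eta L\mathbb 1_{[\nu,4n]}\frac{d\lambda}\lambda,\qquad Q_\sigma=\rho_\sigma+\beta.$$

Then $Q_\sigma$ is a positive measure that dominates the last summand of $\beta$, and

$$\rho_\sigma[1]=1,\qquad\beta[1]\le5\eta,\qquad\sum_{j\ge\nu-1}|\rho_\sigma[\mathrm{poi}_j]|\le2\eta e^{-\ell_+/2}. \tag{18}$$

**The priors** Let $n'=(1+\nu^{-2})n$. Draw rates $(\zeta_x)$ from a Poisson point process with the finite intensity $n'Q_\sigma(d\lambda)/\lambda$. Let $\Pi_\sigma$ be the law of $p_x=\zeta_x/\sum_{x'}\zeta_{x'}$, taking $p$ to be a point mass if the process is empty.

No rate is below $\lambda_\sigma$. The sum of the rates equal to $\lambda_\sigma$ has mean $n'(1+O(\eta))$ and variance $O(n\nu)$. The sum of the other rates has mean $O(\eta n)$. The Chebyshev and Markov inequalities now give (ii).

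**The Poissonized table** Draw independent counts $N'_x\sim\mathrm{Poi}(\zeta_x)$, with profile $(\Phi'_i)$. By the marking theorem, the $\Phi'_i$ with $i\ge1$ are independent Poisson variables with means $n'Q_\sigma[\mathrm{poi}_{i-1}]/i$. Let $e_j=|(Q_0-Q_1)[\mathrm{poi}_j]|$. The squared Hellinger distance between the two laws of $(\Phi'_i)_{i\ge\nu}$ is at most

$$n'\sum_{j\ge\nu-1}\frac{e_j^2}{(j+1)\,(Q_0+Q_1)[\mathrm{poi}_j]}. \tag{19}$$

Let $\Gamma_j$ be a Gamma variable of shape $j$ and unit scale. For $\nu-1\le j\le n$, we have $\Pr(\Gamma_j\ge\nu)\ge\frac12-o(1)$ and $\Pr(\Gamma_j>4n)\le\frac14$. Hence

$$Q_\sigma[\mathrm{poi}_j]\ge\frac\eta{Lj}\Pr(\nu\le\Gamma_j\le4n)\ge\frac\eta{5Lj}.$$

Each index $j>n$ contributes at most $2e_j$ to (19). By (18), the whole expression is at most $C\eta nLe^{-\ell_+}+C\eta=o(1)$.

**Fixed sample size** Knowing $n$ reveals the total of the suppressed counts, so the return to a fixed sample size needs an argument. Let

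$$V=\sum_{i\ge\nu}i\Phi'_i,\qquad H=\sum_{i<\nu}i\Phi'_i,\qquad N'=V+H,\qquad\bar H=n'\big(1+\beta[1-F_{\nu-1}]\big).$$

The number $\bar H$ does not depend on $\sigma$. By (18), $\mathbb EV=O(\eta n)$ and $\mathbb EH=\bar H+O(\sqrt n)$. Also $\mathrm{Var}(H)\le\nu\,\mathbb EH$. So with probability $1-O(1/\nu)$,

$$V\le n\nu^{-9}\quad\text{and}\quad|H-\bar H|\le\nu\sqrt n. \tag{20}$$

On this event, $N'=n(1+\nu^{-2}+O(\nu^{-9}))>n$.

Given the rates and $N'$, realize $(N'_x)$ as the counts of the first $N'$ terms of an i.i.d. sequence from $p$. Let $X^n$ be the first $n$ terms. On the event (20), the counts of $X^n$ arise by deleting $N'-n$ of the $N'$ observations uniformly at random. Suppressed symbols remain suppressed. The table of $X^n$ is therefore generated, by a rule that does not depend on $\sigma$, from $(\Phi'_i)_{i\ge\nu}$ and the number $R$ of deletions among the $V$ listed observations.

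Given all the counts, $R$ is hypergeometric. Its law is within total variation distance $4V/N'=o(1)$ of $\mathrm{bin}(V,q)$, where $q=1-n/N'$ [21, Theorem 4]. Put $\bar q=1-n/(V+\bar H)$. On the event (20), we have $\bar q\asymp\nu^{-2}$ and $|q-\bar q|\le C\nu/\sqrt n$. Hence

$$\mathrm{KL}\big(\mathrm{bin}(V,q)\,\|\,\mathrm{bin}(V,\bar q)\big)\le\frac{V(q-\bar q)^2}{\bar q(1-\bar q)}\le C\nu^{-5}.$$

The law $\mathrm{bin}(V,\bar q)$ depends only on $(\Phi'_i)_{i\ge\nu}$. So, up to $o(1)$ in total variation, the table of $X^n$ is the image of $(\Phi'_i)_{i\ge\nu}$ under a Markov kernel common to both priors. With the bound on (19), this proves (i). $\square$

Lemma 6 yields lower bounds in the usual way. Suppose that $f$ takes values in $[0,1]$ and is *stable*, meaning that

$$f\big(\lambda(1+O(\nu^{-2}))\big)=f(\lambda)+o(1)\quad\text{uniformly for }\lambda\le\lambda_-.$$

By (ii), $T_f(p)=f(\lambda_\sigma)+o(1)$ with $\Pi_\sigma$-probability $1-o(1)$. We may clip any estimator to $[0,1]$. By (i), its risk averaged over the two priors is at least

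$$\tfrac12\,\mathbb E_{\Pi_0}\big[(\hat T-f(\lambda_0))^2+(\hat T-f(\lambda_1))^2\big]-o(1)\ \ge\ \tfrac14\big(f(\lambda_0)-f(\lambda_1)\big)^2-o(1). \tag{21}$$

Relabeling the symbols at random within a large alphabet shows that (21) also holds when the table names its symbols.

### C.2 Proof of the Lower Bound in Theorem 2

For $\lambda\le\lambda_-$, a relative change of $O(\nu^{-2})$ moves $\sqrt\lambda$ by $O(1/(\nu\sqrt L))$. So every admissible $f\ge0$ is stable. Optimizing (21) over $\lambda_0,\lambda_1$ gives the lower bound $\frac14(\operatorname{osc}_{[0,\lambda_-]}f)^2-o(1)$. Finally, $f$ varies by $o(1)$ on $[\lambda_-,\lambda_*]$. $\square$

### C.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* By (2), it suffices to find the minimax risk for $T_f$, where $f(\lambda)=(1-F_\nu(\lambda))\varphi_\mu(a\lambda)$. By (8), $f(\lambda)=\varphi_\mu(a\lambda)+o(1)$ on $[0,\lambda_*]$. Passing to subsequences, we may assume that $aD/L$ is bounded or tends to infinity.

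Suppose it is bounded. By (3), $f$ is $(2+2\sqrt a)$-Lipschitz in $\sqrt\lambda$. Also $\lambda f(\lambda)\le\nu$. So $f$ is admissible for a larger constant $A$, and Theorem 2 applies.

Suppose it tends to infinity. Lemma 3 and $\mu\le A\nu$ give $a\lambda_-/\mu\to\infty$. Since $0\le\varphi_\mu(y)\le\mu/y$, the oscillations of $\varphi_\mu$ on $[0,a\lambda_-]$ and on $[0,a\lambda_*]$ both equal $\sup\varphi_\mu+o(1)$. The constant estimator $\frac12\sup\varphi_\mu$ gives the upper bound. For the lower bound, note that

$$|y\varphi_\mu'(y)|=|\mu\,\mathrm{poi}_{\mu-1}(y)-\varphi_\mu(y)|\le\mu\le A\nu.$$

Together with (3) for $F_\nu$, this shows that $f$ is stable, so (21) applies.

Finally, let $\mu\to\infty$. Then $\varphi_\mu(0)=0$ and $\varphi_\mu\le F_{\mu-1}\le F_\mu+O(\mu^{-1/2})$. At $y=\min\{a\lambda_*,\mu+\mu^{2/3}\}$, we have $\varphi_\mu(y)\ge F_\mu(a\lambda_*)-o(1)$. So the oscillation equals $F_\mu(a\lambda_*)+o(1)$. $\square$

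*Proof of Corollary 1.* (i) Let $f(\lambda)=\min\{1,n/(k\lambda)\}$. On the given class, $T_f(p)=|\mathrm{supp}\,p|/k$. Since $n/k\asymp\nu D/L$, the function $f$ is admissible for a suitable $A$. Its oscillation on $[0,\lambda_*]$ tends to $(1-z)_+$, so Theorem 2 gives the upper bound.

For $z<1$, apply Lemma 6 with $\lambda_0=(1+1/\nu)n/k$ and $\lambda_1=\lambda_-$. By its part (ii), both priors give the class probability $1-o(1)$, so we may condition them on it. As $f(\lambda_0)\to1$ and $f(\lambda_1)\to z$, the lower bound follows from (21).

(ii) Let $f(\lambda)=e^{-\lambda}$, which is admissible. By Lemma 1, $\Phi_1/n-T_f(p)\to0$ in mean square, uniformly in $p$. Theorem 2 gives the stated risk. By Lemma 3, $\lambda_*\to0$ exactly when $\nu^2=o(L)$. $\square$
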